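\documentclass[11pt]{article}

\usepackage{amssymb,fullpage,amsmath,amsthm,algorithm,algpseudocode}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Prefix Codes and the Price of Fairness in Binary Search Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well one Binary Search Tree (BST) can serve $k$ \emph{scenarios}, each a probability distribution over the stored keys. We show that, for every order of the keys, every prefix code can be turned in polynomial time into a single BST whose cost in each scenario $F$ is at most the expected code length, \emph{minus one}, plus $O(\sqrt{\kappa}\,\|F\|_2)$. Here $\kappa\in[1,k]$ measures how much the scenarios overlap, and it equals $1$ for disjoint supports. In the worst case, the error term is optimal up to a constant factor.

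This determines the price of fairness among disjoint, uniformly accessed groups of keys. If the integers $r_1,\ldots,r_k$ satisfy Kraft's inequality, then for every interleaving of groups of sizes $n_1,\ldots,n_k$, some BST gives each group $s$ total regret at most $r_sn_s+O(\sqrt{n_s})$. Kraft's inequality is also necessary for such a guarantee. Angelopoulos, D\"urr, Elenter and Melidi suggested, on experimental evidence, that for two groups and $r_1=r_2=1$ no error term is needed. We refute this with an explicit instance. For two groups of $n$ keys, we show that the worst-case regret is $n+\Theta(\sqrt n)$ when $n$ is large and within $c\sqrt n$ of a power of two, whereas the suggested bound holds when $n$ is at least $C'\sqrt n$ away from every power of two, for absolute constants $c,C'>0$.
\end{abstract}

\paragraph*{keywords}
Binary Search Tree, Huffman Tree, robust optimization, fairness, Kraft's inequality, necklace splitting.

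\section{Introduction}
\label{sec:intro}

Suppose that two communities keep their records in one search tree, and that each would like its searches to be nearly as fast as in a tree of its own. If all the keys of the first community precede those of the second, there is an easy compromise: one comparison tells the communities apart, and each then uses its own optimal tree. But what if the keys are interleaved, as names in a directory usually are? No comparison now identifies the community. Is one extra comparison per search still enough?

In data coding, the corresponding question has a simple answer, because codewords need not respect any order. To serve $k$ sources, one puts a short label in front of the Huffman code of each. Source $s$ then pays $r_s$ extra bits, for any label lengths that satisfy Kraft's inequality $\sum_s2^{-r_s}\le1$. A search tree has less freedom, since it must respect the order of the keys. It also has an advantage, since a search may stop at an inner node; in a large perfect tree this saves about one comparison on average. The saving is distributed very unevenly, however: half of the keys receive none of it. The difficulty is to give this saving to all users at once.

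Angelopoulos, D\"urr, Elenter and Melidi~\cite{ADEM} introduced these questions in their study of \emph{scenario-based} robust trees. They define the \emph{regret} of a group of keys as its total search cost in the shared tree, minus its cost in an optimal tree of its own. Having checked all instances with $a,b\le 11$, they remarked~\cite[Section~5.2]{ADEM} that their experiments suggest the following statement, which we call the \emph{fairness conjecture}.
\begin{quote}
However two groups of sizes $a$ and $b$ are interleaved, some BST gives them regrets at most $a$ and at most $b$, respectively.
\end{quote}
In this work we show that the conjecture is false, but only by a lower-order term, which we determine. The corrected statement holds for any number of groups, and it follows from a general relation between prefix codes and robust BSTs.

\subsection{Contribution}

Section~\ref{sec:transfer} contains our main result (Theorem~\ref{thm:main}). Given a prefix code with lengths $\ell$ and probability distributions $F^1,\ldots,F^k$ over the keys, we construct in polynomial time one BST $L$ such that
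\[
\cost(L,F^s)\le \cost(\ell,F^s)-1+O\bigl(\sqrt\kappa\,\|F^s\|_2\bigr)\qquad\text{for every } s,
\]
where $\kappa\le k$ is the overlap of the scenarios (Definition~\ref{def:overlap}). Since $\|F^s\|_2^2\le\max_iF^s_i$, the error vanishes when all probabilities are $o(1/\kappa)$. In that regime, every tradeoff between scenarios that a Huffman tree can achieve is achieved by a BST with almost one comparison to spare, whatever the order of the keys. In terms of entropy, all scenarios can be served at cost at most $H(F^s)+\log_2k-0.913$, plus the same error term (Corollary~\ref{cor:entropy}). The benchmark in these statements is the code or the entropy. For general distributions, the optimal BST of a single scenario can be cheaper still.

In Section~\ref{sec:fair} we turn to uniformly accessed groups, for which the theorem does bound the regret. For disjoint groups and integers $r_s$ satisfying Kraft's inequality, all groups can be given regret at most $r_sn_s+O(\sqrt{n_s})$ (Corollary~\ref{cor:kraft}). The hidden constant depends neither on $k$ nor on the sizes of the other groups. We also prove a converse (Proposition~\ref{prop:converse}). Up to lower-order terms, the Pareto frontier that can be guaranteed for every interleaving is that of Huffman trees, shifted by one comparison.

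In Section~\ref{sec:conj} we address the fairness conjecture itself. We give a counterexample with $a=b=2048$ that can be checked by hand (Theorem~\ref{thm:counter}). We then show that the error term of the main theorem has the right order, including its dependence on $\kappa$ (Theorem~\ref{thm:lower}). In particular, two groups of $n$ keys can force regret $n+\Omega(\sqrt n)$ when $n$ is large and sufficiently close to a power of two. Last, we prove the conjecture for $a=b=n$ outside windows of width $O(\sqrt n)$ around the powers of two (Theorem~\ref{thm:generic}).

In terms of techniques, the algorithm builds the tree from the bottom up. At each level it promotes about half of the current keys, which must carry about half of the weight of every scenario. This is a necklace splitting problem in which each cut wastes room in the tree. A cut near the root wastes exponentially more than one near the leaves, so each scenario is treated with an accuracy that decreases with the level, and is ignored near the root. The lower bounds use the rigidity of nearly optimal trees: such a tree can displace the keys only slightly from their positions in a perfect tree.

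\subsection{Related Work}

Optimal BSTs and optimal prefix codes go back to Knuth~\cite{Knuth} and Huffman~\cite{Huffman}. For $k$ scenarios, \cite{ADEM} shows that both robust problems are NP-hard, and gives a BST of competitive ratio $\lceil\log_2(k+1)\rceil$ and a Huffman tree of regret $\lceil\log_2k\rceil$. We use the labeling construction behind the latter result in Corollary~\ref{cor:kraft}. The same work computes the Pareto frontier of a given interleaving by dynamic programming, in time exponential in $k$. Our concern is where that frontier lies.

The classical link between codes and search trees is the bisection method of Gilbert and Moore~\cite{GM} and Mehlhorn~\cite{Mehlhorn}; see also~\cite{Yeung}. It puts a key of code length $\ell_i$ at level at most $\ell_i+1$, and gives cost at most $H+1$ for successful searches. In our setting this yields group regret $(r_s+2)n_s$ and cost $H(F^s)+\log_2k+1$. For spread-out scenarios we improve both bounds by two comparisons per search, which is asymptotically the most possible. The dyadic coordinates of Section~\ref{sec:conj} come from the same line of work. Entropy lower bounds for BSTs are given in~\cite{Bayer}. Building a search structure by repeatedly promoting half of the keys is the idea behind skip lists~\cite{Pugh}.

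Our promotion step is related to necklace splitting~\cite{HR,AW} and, more closely, to fair representation by independent sets in paths and cycles~\cite{Aharoni,AM}. These existence results are topological, and the associated search problems are PPA-complete~\cite{Haviv}. Alon and Graur~\cite{AG} showed that a logarithmic factor more cuts suffices for an efficient algorithm; see also~\cite{Hard} for efficiently computed fair independent sets with logarithmic error. Lemma~\ref{lem:halving} adapts the method of~\cite{AG} so that each measure has its own accuracy and pays only for that accuracy. Lemma~\ref{lem:round} is an iterative rounding argument in the style of Beck and Fiala~\cite{BF}.

\section{From Huffman Trees to Robust Binary Search Trees}
\label{sec:transfer}

\subsection{Background and Measures}

The keys are $1,\ldots,N$, and all searches are successful. As in~\cite{ADEM}, a BST is described by its \emph{level vector} $L$, with the root at level $1$. A Huffman tree, or prefix code, is described by the vector $\ell$ of its codeword lengths. A vector $\ell$ of nonnegative integers arises in this way if and only if $\sum_i2^{-\ell_i}\le1$, in which case we call it \emph{valid}. Codes are given explicitly, so their lengths are bounded by the input size.

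A \emph{scenario} is a nonzero vector $F$ of nonnegative rationals, not necessarily normalized. We write $\cost(L,F)=F\cdot L$ and $\cost(\ell,F)=F\cdot\ell$. For a vector $w$ and a set $S$ of keys, $w(S)$ denotes $\sum_{i\in S}w_i$. Logarithms are binary.

\begin{definition}
\label{def:overlap}
The \emph{overlap} of scenarios $F^1,\ldots,F^k$ is
\[
\kappa=\max_s\sum_{t=1}^k\frac{F^s\cdot F^t}{\|F^s\|_2\,\|F^t\|_2}.
\]
\end{definition}

We always have $1\le\kappa\le k$, and $\kappa=1$ if the supports are disjoint. We will work with \emph{scaled} scenarios $f^s=a_sF^s$, where $a_s$ is a rational with $1/2\le a_s\sqrt\kappa\,\|F^s\|_2\le1$. Such numbers can be found by approximating the square roots. The scaled scenarios satisfy
\begin{equation}
\label{eq:gram}
\sum_tf^s\cdot f^t\le1\qquad\text{for every }s.
\end{equation}

\subsection{Results}

\begin{theorem}
\label{thm:main}
Given scenarios $F^1,\ldots,F^k$ of overlap $\kappa$ and a valid vector $\ell$, one can compute in polynomial time a BST $L$ with $L_i\le\ell_i+1$ for every key $i$, and
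\[
\cost(L,F^s)\le\cost(\ell,F^s)-\|F^s\|_1+C\sqrt\kappa\,\|F^s\|_2\qquad\text{for every }s.
\]
Here $C$ is an absolute constant; one may take $C=2000$.
\end{theorem}

We have not optimized the constants. The proof needs two lemmas. The first selects the keys to be promoted from one level to the next. A \emph{cover} of an ordered set $A$ is a subset that contains at least one of any two consecutive elements of $A$.

\begin{lemma}
\label{lem:halving}
Let $w^1,\ldots,w^m$ be nonnegative weight vectors on an ordered set $A$, where $m\ge0$, and let $q_1,\ldots,q_m$ be positive integers. In time polynomial in the input size and $\sum_sq_s$, one can find a cover $B$ of $A$ with
\[
|B|\le\frac{|A|}2+9\sum_sq_s
\qquad\text{and}\qquad
w^s(B)\ge\Bigl(\frac12-2^{-q_s}\Bigr)w^s(A)\quad\text{for every }s.
\]
\end{lemma}

\begin{proof}
If $m=0$, take the elements in even positions. Assume now that $m\ge1$.

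We maintain a set of \emph{marked} elements, and call a maximal stretch of unmarked elements a \emph{run}. Each run $R$ has a value $x_R\in[0,1]$. The \emph{share} of a marked element is $1$. The share of an element of $R$ is $x_R$ if its position in $A$ is even, and $1-x_R$ if it is odd. A run is \emph{floating} if $0<x_R<1$, and $U$ denotes the union of the floating runs. An index $s$ is \emph{alive} if $w^s(U)>2^{-q_s}w^s(A)$. The set $U$ will only shrink, and shares outside $U$ will never change.

Initially nothing is marked, and the only run has value $1/2$. Thus every $s$ satisfies
\begin{equation}
\label{eq:share}
\sum_{i\in A}w^s_i\cdot\mathrm{share}(i)\ge w^s(A)/2.
\end{equation}
While some index is alive, we perform the following round, which preserves~\eqref{eq:share} for the $\mu\ge1$ indices that are alive at its start.

For $i\in U$, put $\phi_i=\sum_{s\text{ alive}}w^s_i/w^s(U)$, so that $\phi(U)=\mu$. Scan $U$ in order, adding up $\phi$. Whenever the sum reaches at least $1/4$, mark the current element and reset the sum. New runs inherit the value of the run they come from. This creates at most $4\mu$ marks, decreases no share, and leaves $\phi(R)<1/4$ for every floating run $R$. Next, regard the values of the floating runs as variables in $[0,1]$, subject to the $\mu$ inequalities~\eqref{eq:share}. Move to a vertex of this nonempty polytope. At most $\mu$ runs remain floating, so their union $U'$ has $\phi(U')\le\mu/4$. It follows that $w^s(U')\le w^s(U)/2$ for at least $\mu/2$ of the $\mu$ indices.

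Charge the marks of the round to these indices, at most $8$ to each. An index $s$ is no longer alive once it has been charged in $q_s$ rounds. Hence there are at most $\sum_sq_s$ rounds and at most $8\sum_sq_s$ marks. The data of each linear program are sums and differences of input weights and their halves, so the time is polynomial.

When no index is alive, give the remaining floating runs the value $0$, and let $B$ consist of the elements of share $1$. Two consecutive elements either include a marked one or have opposite parities in one run, so $B$ is a cover. If there are $t$ marks, there are at most $t+1$ runs, and a run $R$ contributes at most $(|R|+1)/2$ elements. Thus $|B|\le|A|/2+t+1/2$, which gives the first bound. For the second, consider the first time between rounds, possibly the start or the end, at which $s$ is not alive. Then~\eqref{eq:share} holds and $w^s(U)\le2^{-q_s}w^s(A)$. So the elements that already have share $1$ weigh at least $(1/2-2^{-q_s})w^s(A)$.
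\end{proof}

A cover may contain slightly more than half of the keys. We will make room for the surplus by lengthening a few codewords, which the second lemma selects.

\begin{lemma}
\label{lem:round}
Let nonnegative vectors $f^1,\ldots,f^k$ satisfy~\eqref{eq:gram}. Given rational vectors $y\in[0,1]^N$ and $v$, one can find in polynomial time a set $P$ of keys with $v(P)\ge v\cdot y$ and $f^s(P)\le f^s\cdot y+1$ for every $s$.
\end{lemma}

\begin{proof}
Start with $x=y$. Let $U$ be the set of fractional coordinates of $x$, and let $R=\{s:f^s(U)>1\}$. If $U$ is nonempty, then $|R|<|U|$. Indeed, for nonempty $R$, the Cauchy--Schwarz inequality and~\eqref{eq:gram} give
\[
|R|<\sum_{s\in R}f^s(U)\le\Bigl\|\sum_{s\in R}f^s\Bigr\|_2\sqrt{|U|}\le\sqrt{|R|\,|U|}.
\]
Consider the polytope of vectors $x'\in[0,1]^N$ that agree with $x$ outside $U$ and satisfy $f^s\cdot x'=f^s\cdot y$ for $s\in R$. Replace $x$ by a vertex that maximizes $v\cdot x'$, and repeat. The sets $U$ and $R$ only shrink, so the current $x$ is always feasible and $v\cdot x$ never decreases. A vertex has at most $|R|<|U|$ fractional coordinates. After at most $N$ steps, $x$ is therefore the indicator vector of a set $P$. At the first time that $s\notin R$, we have $f^s\cdot x=f^s\cdot y$, and this quantity later grows by at most $f^s(U)\le1$.
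\end{proof}

Algorithm~\ref{alg:promote} combines the two lemmas. Key $i$ enters at level $\ell'_i$ and rises for as long as it belongs to the chosen covers. Scenario $s$ takes part in this choice only at levels deeper than a threshold $d_s$.

\begin{algorithm}[ht]
\caption{\textsc{Promote}}
\label{alg:promote}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Scaled scenarios $f^1,\ldots,f^k$ and a valid vector $\ell$.
\Statex \textbf{Output:} A BST.
\State For each key $i$ with $\sum_sf^s_i>1$, set all $f^s_i$ to $0$. Discard scenarios that become zero.\label{line:heavy}
\State For each $s$, let $\gamma_s=\sum_if^s_i2^{-\ell_i}$, and let $d_s$ be the integer with $150\le2^{d_s}\gamma_s<300$.
\State Obtain $P$ from Lemma~\ref{lem:round} with $y=\sum_sf^s$ and $v_i=2^{-\ell_i}$. If no scenario is left, take $P=\{1\}$.
\State Let $\ell'_i=\ell_i+1$ for $i\in P$, and $\ell'_i=\ell_i$ otherwise. Let $d^*=\max_i\ell'_i$ and $B_{d^*+1}=\emptyset$.
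\For{$d=d^*,d^*-1,\ldots,1$}
\State Let $A_d=B_{d+1}\cup\{i:\ell'_i=d\}$, in key order.
\State Obtain a cover $B_d$ of $A_d$ from Lemma~\ref{lem:halving}, using the $f^s$ with $d_s<d$, and $q_s=2(d-d_s)$.
\State Give each key $i\in A_d\setminus B_d$ the label $\rho_i=d$.
\EndFor
\State Make the key of smallest label the root, and recurse on both sides.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We analyze \textsc{Promote}, which runs in polynomial time by the two lemmas. Until the last paragraph of the proof, $f^s$ denotes a scenario that remains after line~\ref{line:heavy}. These scenarios still satisfy~\eqref{eq:gram}, so $f^s\cdot y\le1$. Moreover $y\in[0,1]^N$, which implies $0<\gamma_s\le1$ and $d_s\ge1$. With $\gamma=\sum_s\gamma_s=v\cdot y$, Lemma~\ref{lem:round} gives
\begin{equation}
\label{eq:slack}
\sum_i2^{-\ell'_i}\le1-\frac\gamma2
\qquad\text{and}\qquad
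f^s\cdot\ell'\le f^s\cdot\ell+2.
\end{equation}
The sum on the left is less than $1$ also when no scenario is left. In particular, $\ell'_i\ge1$ for all $i$.

\smallskip\noindent\emph{Every key receives a label.}
Let $n_d=|\{i:\ell'_i=d\}|$ and $e_d=18\sum_{s:d_s<d}(d-d_s)$. Lemma~\ref{lem:halving} gives $|B_d|\le(|B_{d+1}|+n_d)/2+e_d$, that is,
\[
2^{1-d}|B_d|\le2^{-d}|B_{d+1}|+2^{-d}n_d+2^{1-d}e_d.
\]
Summing over $d$, and using $\sum_{j\ge1}j2^{-j}=2$, we obtain
\[
|B_1|\le\sum_i2^{-\ell'_i}+72\sum_s2^{-d_s}\le\sum_i2^{-\ell'_i}+\frac{72}{150}\gamma<1.
\]
Hence $B_1$ is empty, and each key $i$ has a label with $1\le\rho_i\le\ell'_i$.

\smallskip\noindent\emph{The labels define a tree.}
Suppose that $i<j$ both have label $d$. The successor of $i$ in $A_d$ belongs to the cover $B_d$. It therefore lies strictly between $i$ and $j$, and its label is smaller than $d$. So every interval of keys has a unique key of smallest label. The output is well defined, and labels strictly increase along every path from the root. Thus $L_i\le\rho_i\le\ell_i+1$.

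\smallskip\noindent\emph{Each scenario saves almost one comparison.}
Fix $s$. Let $b_d=f^s(B_d)$ and $w_d=f^s(\{i:\ell'_i=d\})$. Key $i$ belongs to $B_d$ exactly when $\rho_i<d\le\ell'_i$, so
\begin{equation}
\label{eq:saving}
f^s\cdot\rho=f^s\cdot\ell'-\sum_db_d.
\end{equation}
By Lemma~\ref{lem:halving}, $b_d\ge\alpha_d(b_{d+1}+w_d)$, where $\alpha_d=1/2-4^{d_s-d}$ for $d>d_s$, and $\alpha_d=0$ otherwise. Define $\sigma_0=0$ and $\sigma_d=\alpha_d(1+\sigma_{d-1})$. Then $0\le\sigma_d\le1$ and $(1+\sigma_{d-1})b_d\ge\sigma_d(b_{d+1}+w_d)$. Induction on $d$ gives
\begin{equation}
\label{eq:induction}
\sum_{u=1}^db_u\ge\sigma_db_{d+1}+\sum_{u=1}^d\sigma_uw_u.
\end{equation}
Put $\pi_j=1-\sigma_{d_s+j}$. We have $\pi_0=1$ and $\pi_j\le\pi_{j-1}/2+2\cdot4^{-j}$ for $j\ge1$. Hence $2^j\pi_j\le1+2\sum_{u\ge1}2^{-u}=3$. In other words, $1-\sigma_d\le3\cdot2^{d_s-d}$ for $d\ge d_s$, and this bound is trivial for $d<d_s$. Taking $d=d^*$ in~\eqref{eq:induction}, we find
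\[
\sum_db_d\ge\sum_if^s_i\bigl(1-3\cdot2^{d_s-\ell'_i}\bigr)\ge\|f^s\|_1-3\cdot2^{d_s}\gamma_s\ge\|f^s\|_1-900.
\]
Together with~\eqref{eq:slack} and~\eqref{eq:saving}, this yields $\sum_if^s_i(L_i-\ell_i+1)\le902$.

Finally, we restore the weights removed in line~\ref{line:heavy}. In any scenario $s$, their total is at most $\sum_if^s_i\sum_tf^t_i\le1$. Since $L_i-\ell_i+1\le2$, every original scaled scenario satisfies $\sum_if^s_i(L_i-\ell_i+1)\le904$. Multiplying by $1/a_s\le2\sqrt\kappa\,\|F^s\|_2$ completes the proof.
\end{proof}

We next express the guarantee in terms of the entropy $H$. Let $\eta=\log e-\log\log e=0.9139\ldots$

\begin{corollary}
\label{cor:entropy}
Let $F^1,\ldots,F^k$ be probability distributions of overlap $\kappa$, and let $\lambda_1,\ldots,\lambda_k$ be positive rationals with sum $1$. One can compute in polynomial time a BST $L$ with
\[
\cost(L,F^s)\le H(F^s)+\log(1/\lambda_s)-\eta+(C+2)\sqrt\kappa\,\|F^s\|_2\qquad\text{for every }s.
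\]
\end{corollary}

\begin{proof}
Let $p_i=\sum_s\lambda_sF^s_i$. Keys with $p_i=0$ can be inserted at the end without moving the others, so assume that there are none. Write $p_i=2^{-u_i}(1-y_i/2)$, with $u_i$ an integer and $y_i\in[0,1)$. Apply Lemma~\ref{lem:round} to the scaled scenarios, $y$, and $v_i=2^{-u_i}$. Let $\ell_i=u_i+1$ on $P$, and $\ell_i=u_i$ elsewhere. Then $\sum_i2^{-\ell_i}\le\sum_ip_i=1$, and $F^s\cdot\ell\le F^s\cdot(u+y)+2\sqrt\kappa\,\|F^s\|_2$. The function $x+\log(1-x/2)$ has maximum $1-\eta$, attained at $x=2-\log e$. Hence $u_i+y_i\le\log(1/p_i)+1-\eta$. Now use $p_i\ge\lambda_sF^s_i$ and Theorem~\ref{thm:main}.
\end{proof}

The constant $\eta$ cannot be increased, even for one uniform scenario: formula~\eqref{eq:opt} below gives $\limsup_n(\OPT(n)/n-\log n)=-\eta$.

\section{Regret and Fairness for Many Groups}
\label{sec:fair}

\subsection{Background and Measures}

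We are given nonempty \emph{groups} $S_1,\ldots,S_k$ of sizes $n_1,\ldots,n_k$, whose union is the set of keys. The scenario of a group is its indicator vector, so its cost is $L(S_s)$. The least total length of a prefix code on $n$ symbols, and the least total cost of a BST on $n$ keys, are respectively~\cite[Section~5.3.1]{TAOCP}
\begin{equation}
\label{eq:opt}
G(n)=n\lceil\log n\rceil+n-2^{\lceil\log n\rceil}
\qquad\text{and}\qquad
\OPT(n)=G(n+1)-n.
\end{equation}
The \emph{regret} of group $s$ is $L(S_s)-\OPT(n_s)$. Two disjoint groups are described by a binary string, whose $i$-th symbol names the group of key $i$.

A BST has $N+1$ empty subtrees, which we call \emph{gaps}. We number them $0,\ldots,N$, so that gap $j$ lies between keys $j$ and $j+1$. The \emph{depth} $g_j$ of a gap is the level of its parent. We use the standard identities $\sum_j2^{-g_j}=1$ and $\sum_jg_j=\sum_iL_i+N$.

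\subsection{Results}

\begin{corollary}
\label{cor:kraft}
Let $r_1,\ldots,r_k$ be integers with $\sum_s2^{-r_s}\le1$. For any groups of overlap $\kappa$, there is a BST in which every group $s$ has regret at most $r_sn_s+C\sqrt{\kappa n_s}$. For disjoint groups, the bound is $r_sn_s+C\sqrt{n_s}$. The tree can be computed in time polynomial in $N$, $k$ and $\max_sr_s$.
\end{corollary}

\begin{proof}
Take an optimal code for each group $s$, and increase its lengths by $r_s$. Let $\ell_i$ be the smallest length that key $i$ receives. Then $\ell$ is valid, and $\ell(S_s)\le G(n_s)+r_sn_s$. Apply Theorem~\ref{thm:main}, and note that $G(n_s)-n_s\le\OPT(n_s)$.
\end{proof}

Conversely, when the groups are not interleaved at all, a BST can do essentially no better than a code minus one comparison.

\begin{proposition}
\label{prop:converse}
Suppose that the groups are disjoint intervals of keys, each of size at least $2$. For every BST $L$, there is a valid vector $\ell$ with
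\[
\frac{\ell(S_s)}{n_s}-1\le\frac{L(S_s)}{n_s-1}+\frac2{n_s}\qquad\text{for every }s.
\]
\end{proposition}

\begin{proof}
Fix a group $S$ of size $n$. Its key $x$ of smallest level is an ancestor of all its other keys. Match each $i\in S$ with the gap on its right if $i<x$, and with the gap on its left if $i>x$. This uses each of the $n-1$ gaps inside $S$ once.

For $i<x$, the depth of the matched gap is $L_i$ plus the number of nodes on the leftmost path of the right subtree of $i$. These paths are pairwise disjoint, and the path of $i$ lies strictly between $i$ and $x$. The case $i>x$ is symmetric. Thus the $n-1$ gaps have total depth at most $L(S)+n-1$, and their average depth $\bar g$ is at most $L(S)/(n-1)+1$.

Replace the smallest of these depths, say $g$, by two copies of $g+1$. We obtain $n$ lengths with the same Kraft sum, and with total at most $n\bar g+2$. Distinct groups use distinct gaps, so the resulting vector is valid.
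\end{proof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:converse} thus identify, up to lower-order terms, the average costs that can be guaranteed to disjoint groups under every interleaving: they are the average code lengths, minus one.

In particular, Kraft's inequality is necessary in Corollary~\ref{cor:kraft}. Fix $r_1,\ldots,r_k$, and suppose that $k$ intervals of size $n=2^p$ can be given regrets $(r_s+o(1))n$ as $p\to\infty$. The proposition yields codes of average length at most $p+r_s+o(1)$ on group $s$. By convexity, $\sum_sn2^{-p-r_s-o(1)}\le1$, and hence $\sum_s2^{-r_s}\le1$.

\section{The Fairness Conjecture}
\label{sec:conj}

\subsection{Background and Measures}

Fix a BST and an integer $D$. We compare the tree with the perfect tree on $D$ levels. The \emph{height} of key $i$ is $h_i=D-L_i$, which may be negative. The \emph{width} of gap $j$ is $\omega_j=2^{D-g_j}$. The \emph{coordinate} of key $i$ is $z_i=\sum_{j<i}\omega_j$, and its \emph{displacement} is
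\[
\delta_i=z_i-i=\sum_{j<i}(\omega_j-1).
\]
The root has coordinate $2^{D-1}$, and each node bisects the dyadic interval spanned by its subtree. Thus $z_i$ is an odd multiple of $2^{h_i}$. For a positive integer $x$, let $\nu(x)$ be the exponent of the largest power of two that divides $x$.

Let $V^+=\sum_j\max(\omega_j-1,0)$ and $V^-=\sum_j\max(1-\omega_j,0)$. All displacements lie in $[-V^-,V^+]$, and their \emph{variation} $\sum_i|\delta_{i+1}-\delta_i|$ is at most $V^++V^-$. The next lemma shows that these quantities are small in a cheap tree, provided that $N$ is close to $2^D$.

\begin{lemma}
\label{lem:rigid}
We have $V^+-V^-=2^D-N-1$ and $\sum_ih_i+D-N\le V^+-2V^-$.
\end{lemma}

\begin{proof}
The widths add up to $2^D$, which is the first claim. From $\sum_jg_j=\sum_iL_i+N$, we get $\sum_j\log\omega_j=\sum_ih_i+D-N$. A power of two $\omega$ satisfies $\log\omega\le\omega-1$ if $\omega\ge1$, and $\log\omega\le2(\omega-1)$ if $\omega<1$.
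\end{proof}

Let $I=[i,i']$ be a block of $M=2^m$ consecutive keys. Its \emph{overflow points} are the integers in $[z_i+M,z_{i'}]$. They have the form $i+M+\xi$ with $\delta_i\le\xi\le\delta_{i'}-1$, so there are at most $\max(\delta_{i'}-\delta_i,0)$ of them.

\begin{lemma}
\label{lem:block}
If $[z_i,z_{i'}]$ contains no multiple of $2M$, then $h(I)\le M-1+\sum_x\nu(x)$, where $x$ ranges over the overflow points of $I$.
\end{lemma}

\begin{proof}
No key of $I$ has height above $m$. So the height of a key is at most the number of $g\in\{1,\ldots,m\}$ for which its coordinate is a multiple of $2^g$. The coordinates are distinct. The interval $[z_i,z_i+M)$ contains exactly $M/2^g$ multiples of $2^g$, and $\sum_{g=1}^mM/2^g=M-1$. Every other integer coordinate in the block is an overflow point.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}
\label{thm:counter}
The string $(0^{16}1^{32}0^{16})^{64}$ has $2048$ keys in each group, and every BST gives one of the groups regret greater than $2048$. Hence the fairness conjecture is false.
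\end{theorem}

\begin{proof}
Take $D=12$, so that $N=2^D=4096$. By~\eqref{eq:opt}, $\OPT(2048)=20493$. If both regrets are at most $2048$, then each group has total height at least
\[
12\cdot2048-20493-2048=2035.
\]
Lemma~\ref{lem:rigid} gives $V^-=V^++1$ and $4070+12-4096\le-V^+-2$. Hence $V^+\le12$ and $V^-\le13$.

The $1$-keys form the blocks $[64j+17,64j+48]$, for $0\le j<64$. The coordinates in block $j$ lie in $[64j+4,64j+60]$, which contains no multiple of $64$. Its overflow points lie in $[64j+36,64j+60]$, so they have $\nu\le4$. All blocks together have at most $V^+\le12$ overflow points. By Lemma~\ref{lem:block}, the total height of the $1$-keys is at most $64\cdot31+12\cdot4=2032$, a contradiction.
\end{proof}

In this example, each block loses one unit of height, and the overflow points cannot make up for it. With longer blocks, a single overflow point can be worth about $\log M$, so periodic strings would lose a logarithmic factor in this argument. To avoid that loss, we shift the blocks by multiples of a square root of $-7$ modulo a power of two. An argument in the style of Liouville's inequality then shows that few overflow points are valuable.

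\begin{lemma}
\label{lem:hard}
Let $k=2^r\ge2$, $p\ge1$, $2^{p-1}\le n<2^{p+1}$ and $D=p+r$. Let $M=2^m$ and $J=\lfloor n/M\rfloor-2$, and suppose that
\[
\max(p,|n-2^p|)\le\Lambda\le10^{-4}\min(M,J).
\]
Then $kn$ keys can be partitioned into $k$ groups of size $n$ so that every BST with $\sum_ih_i\ge k(n-\Lambda)$ has a group $S$ with $h(S)<n-J/4$.
\end{lemma}

\begin{proof}
The assumptions imply $14\le m\le p$. An integer congruent to $1$ modulo $8$ is a square modulo every power of two. So we can fix $\theta$ with $\theta^2\equiv-7\pmod M$. Let $o_j\in[0,M/8)$ be the residue of $j\theta$ modulo $M/8$.

\smallskip\noindent\emph{The instance.}
Divide the keys into \emph{segments} of $2n$ consecutive keys, numbered $u=0,\ldots,k/2-1$. Let $c_u$ be the first key of segment $u$ that is congruent to $(u+1)M/2$ modulo $2M$. Each segment holds two groups. The first consists of $J$ blocks of $M$ consecutive keys, starting at
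\[
c_u+2Mj+o_j\qquad(0\le j<J),
\]
together with a \emph{tail} formed by the last $n-JM$ keys of the segment. The blocks are disjoint. They lie among the first $2M(J+1)\le n+JM$ keys of the segment, so they precede the tail. The second group consists of the other $n$ keys of the segment.

\smallskip\noindent\emph{Choosing a group.}
Consider a BST with $\sum_ih_i\ge k(n-\Lambda)$. By Lemma~\ref{lem:rigid},
\[
V^++V^-=3(V^+-V^-)-2(V^+-2V^-)\le3k\Lambda+2k\Lambda=5k\Lambda.
\]
Put $W=80\Lambda$, so that $W<M/8$ and $W\le J$. We claim that there are a segment $u$ and a number $\delta^*$ with the following properties:
\begin{enumerate}
\item[(i)] within the segment, the displacements have variation at most $W$ and lie within $W$ of $\delta^*$;
\item[(ii)] all heights in the segment are at most $p+3$;
\item[(iii)] modulo $2M$, the number $c_u+\delta^*$ lies in $[M/4,3M/4]$.
\end{enumerate}
If $k\le4$, take $u=0$ and $\delta^*=0$. Otherwise, split the segments into $k/8$ consecutive quadruples. A key of height at least $p+4$ has level at most $r-4$, and there are fewer than $k/16$ such keys. So at least $k/16$ quadruples contain none. In one of them, the variation is at most $5k\Lambda/(k/16)=W$. Let $\delta^*$ be the displacement of its first key. Its four values $c_u$ represent all multiples of $M/2$ modulo $2M$, so one of them satisfies~(iii). This proves the claim.

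Let $S$ be the first group of segment $u$. By (i) and (iii), the coordinates of each of its blocks lie in a translate of $[M/4-W,15M/8+W]$ by a multiple of $2M$. Since $W<M/8$, Lemma~\ref{lem:block} applies to every block.

\smallskip\noindent\emph{The overflow points.}
There are at most $W$ overflow points in the blocks of $S$. Write each as
\[
x=c_u+2Mj+o_j+M+\xi,
\]
where $j$ is its block, and list them in lexicographic order of $(j,\xi)$. Within a block, the values $\xi$ increase and lie between the first and the last displacement of that block. So the whole sequence of values $\xi$ has variation at most $W$.

Let $t_g$ be the number of overflow points divisible by $2^g$. For $g\le m-3$, we have $x\equiv c_u+j\theta+\xi\pmod{2^g}$. The differences $\Delta j$ and $\Delta\xi$ between two points counted by $t_g$ therefore satisfy $\Delta\xi\equiv-\theta\Delta j\pmod{2^g}$. Squaring shows that $2^g$ divides the positive integer $(\Delta\xi)^2+7(\Delta j)^2$. Hence
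\[
|\Delta\xi|+3|\Delta j|\ge2^{g/2}.
\]
Summing over consecutive such points gives $(t_g-1)2^{g/2}\le W+3J\le4J$. For $m-3<g\le m$, we use $t_g\le t_{m-3}$. So $t_g\le1+12J2^{-g/2}$ for all $1\le g\le m$. Also, $t_g=0$ for $g>m$. Using $t_g\le W$ for $g\le12$, we obtain
\[
\sum_x\nu(x)=\sum_{g=1}^mt_g\le12W+m+12J\sum_{g\ge13}2^{-g/2}\le12W+m+J/2.
\]

\smallskip\noindent\emph{The total height.}
The coordinates of the tail lie in an interval of length at most $n-JM+W$. At most $1+(n-JM+W)/2^g$ of them are multiples of $2^g$. By~(ii), the total height of the tail is thus at most $n-JM+W+p+3$. Adding the blocks gives
\[
h(S)\le n-J/2+13W+m+p+3\le n-J/2+1045\Lambda<n-J/4.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $c=10^{-5}$ and $k=2^r\ge2$.
\begin{enumerate}
\item[(a)] If $p$ exceeds an absolute constant and $|n-2^p|\le c\sqrt n$, then there are $k$ disjoint groups of size $n$ such that every BST gives some group regret greater than $rn+c\sqrt n$.
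\item[(b)] There are arbitrarily large instances with $k+1$ scenarios of overlap $\kappa=1+\sqrt k$ and a valid vector $\ell$, such that every BST $L$ has a scenario $F$ with
\[
\cost(L,F)>\cost(\ell,F)-\|F\|_1+c\sqrt\kappa\,\|F\|_2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $M=2^{\lfloor p/2\rfloor}$ and $\Lambda=3c\sqrt n+p+2$. For large $p$, we have $\min(M,J)\ge\sqrt n/2$ and $\Lambda\le5c\sqrt n$, so Lemma~\ref{lem:hard} applies. Formula~\eqref{eq:opt} gives
\[
\OPT(n)\le n(p-1)+2|n-2^p|+p+2.
\]
If every regret were at most $rn+c\sqrt n$, then every group would have total height at least $n-\Lambda\ge n-J/4$. This contradicts the lemma.

For (b), take $n=2^p$ with $p$ large in terms of $k$. Let $M$ be the largest power of two that is at most $k^{-1/4}\sqrt n$, and let $\Lambda=c\sqrt{\kappa n/k}$. Since $\kappa\le2\sqrt k$, we have $p\le\Lambda\le3cM$. Also, $J\ge k^{1/4}\sqrt n-2\ge M$. So Lemma~\ref{lem:hard} applies. As scenarios, take the indicator vectors of its $k$ groups and the all-ones vector. Their overlap is $1+\sqrt k$. Let $\ell_i=D$ for all $i$.

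If the claimed inequality fails for the all-ones vector, then $\sum_ih_i\ge kn-c\sqrt{\kappa kn}=k(n-\Lambda)$. The lemma then gives a group with $h(S)<n-J/4\le n-c\sqrt{\kappa n}$. This is the claimed inequality for that group.
\end{proof}

By part (a), the error term in Corollary~\ref{cor:kraft}, and hence in Theorem~\ref{thm:main}, has the right order for $\kappa=1$. By part (b), the growth in $\kappa$ of the error term of Theorem~\ref{thm:main} is also optimal.

\subsection{Sizes for Which the Conjecture Holds}

The lower bounds rely on the last level of the tree being almost full or almost empty. Otherwise, there is enough freedom in choosing that level to satisfy two equal groups exactly.

\begin{theorem}
\label{thm:generic}
There is an absolute constant $C'$ with the following property. If $n$ is at distance at least $C'\sqrt n$ from every power of two, then every string with $n$ zeros and $n$ ones has a BST in which both regrets are at most $n$.
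\end{theorem}

\begin{proof}
Let $2^p<n<2^{p+1}$ and $\tau=\min(n-2^p,2^{p+1}-n)\ge C'\sqrt n$. The constants hidden in $O(\cdot)$ below do not depend on $C'$, which we take sufficiently large. Put $D=p+2$ and $t=2n-2^{p+1}+1$, so that $2\tau<t\le n-\tau+1$.

Call a set $X$ \emph{admissible} if it consists of $t$ keys, no two of them consecutive. Such a set defines a BST: the other $2^{p+1}-1$ keys form a perfect tree, and the keys of $X$ are attached at level $D$. The keys of $X$ have height $0$, and the $j$-th key outside $X$ has height $1+\nu(j)$. Let $\Phi_0(X)$ and $\Phi_1(X)$ be the total heights of the two groups. Their sum is always $2^D-D-1$. By~\eqref{eq:opt}, $\OPT(n)+n=(n+1)D-2^{p+1}$. So a group has regret at most $n$ exactly when its total height is at least $2^{p+1}-D$. It therefore suffices to find an admissible $X$ with
\begin{equation}
\label{eq:window}
2^{p+1}-D\le\Phi_0(X)\le2^{p+1}-1.
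\end{equation}

We first find an admissible set with $\Phi_0\ge2^{p+1}$. Let $u$ be a power of two with $\sqrt n\le u<2\sqrt n$. Let $A$ consist of all keys except the first $2u$ and the last $2u$. Apply Lemma~\ref{lem:halving} to $A$ and the indicator vectors of the two groups, with both accuracy parameters equal to $p+1$. The complement $Y$ of the cover in $A$ has no two consecutive keys, and $|Y|\ge|A|/2-O(p)$. For each group, $Y$ contains at most half of its keys in $A$, plus one. Hence $Y$ contains at least $n/2-O(\sqrt n)$ keys of each group. In particular, $0\le t-u\le|Y|$.

Choose $X'\subseteq Y$ of size $t-u$, with as many $1$-keys as possible. It contains at most $\max(0,t-n/2)+O(\sqrt n)$ of the $0$-keys. The number $Z$ of $0$-keys in $A\setminus X'$ thus satisfies
\[
Z\ge\min(n,3n/2-t)-O(\sqrt n)\ge2^p+\tau/2-O(\sqrt n).
\]
For $0\le j<u$, form $X_j$ by adding to $X'$ the first $j$ odd keys and the last $u-j$ even keys. Each $X_j$ is admissible. As $j$ varies, the rank of a fixed key of $A\setminus X'$ among the keys outside $X_j$ takes $u$ consecutive values. Its average height is therefore at least $1+\sum_{g=1}^{\log u}2^{-g}=2-1/u$. So for some $j$,
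\[
\Phi_0(X_j)\ge(2-1/u)Z\ge2Z-\sqrt n\ge2^{p+1}+\tau-O(\sqrt n)\ge2^{p+1}.
\]

By symmetry, another admissible set has $\Phi_1\ge2^{p+1}$, and hence $\Phi_0<2^{p+1}-D$. Every admissible set can be transformed into $\{1,3,\ldots,2t-1\}$ through admissible sets, by moving one element one position to the left at a time. So our two sets are connected by moves of this kind and their inverses. A move exchanges the heights of two consecutive keys and changes no other height. It thus changes $\Phi_0$ by at most $D-1$. The range in~\eqref{eq:window} contains $D$ integers, so some intermediate set satisfies~\eqref{eq:window}.
\end{proof}

\section{Conclusion}

We showed that a BST can match any prefix code and save almost one further comparison in all scenarios at once, for every key order, provided that the scenarios are spread out relative to their overlap. For disjoint uniform groups, the worst-case price of sharing a tree is therefore governed by Kraft's inequality. Interleaving adds a term of order at most $\sqrt{n_s}$ to the regret of a group of size $n_s$, and this term is sometimes unavoidable. For two equal groups, the fairness conjecture fails at all large sizes sufficiently near a power of two, and it holds for all but $O(\sqrt x)$ of the sizes $n\le x$.

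It remains open for which pairs of unequal sizes the conjectured bound holds exactly, and what the smallest counterexample is. It would also be interesting to extend the promotion method to unsuccessful searches and to B-trees, where the halving step becomes a splitting into more than two parts.

\end{document}
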